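# LINEAR APPROXIMATION AND LAGRANGE DUALITY WHEN THE OPTIMAL POINT IS UNKNOWN

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Magnanti showed that a regular nonlinear program has a Lagrange multiplier exactly when the dual variables of its linear programming approximations are bounded, provided that an optimal point is among the approximation points. We determine what can replace this proviso. The $k$th approximation uses the first $k$ points of a fixed dense sequence, which begins at a feasible point, and relaxes the constraints by a tolerance $\theta_k\to0$. For problems that attain their minimum on a convex set of dimension at least two, we give necessary and sufficient conditions on the points and tolerances, one for locally Lipschitz data and a weaker one for finite convex data. On a convex body in $R^n$, $n\ge2$, a single sequence can serve all such convex problems if and only if $\liminf k\theta_k^n>0$. Exact thresholds are also obtained for random points. On an unbounded set where the minimum need not be attained, we show that no deterministic boundedness test based on function values exists.

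## Introduction

A convex program with finite value has a Lagrange multiplier if and only if it is stable (Gale [5], Geoffrion [6], Rockafellar [13]). Magnanti [9, Theorems 2 and 3] extended this equivalence to the nonconvex problems that he called regular. He also added a third equivalent property: boundedness of the dual variables of the linear programs built on points $x^1,\dots,x^k$. His theorems require $x^1$ to be optimal, so the problem must be solved before its approximations can be written down. Here we ask which approximations, chosen knowing only one feasible point, retain the equivalence.

Later work bears on this question in three ways.

(1) Multipliers of nonconvex problems have been characterized geometrically, for example by Flores-Bazán and Mastroeni [4]. Magnanti, Shapiro and Wagner [10] proved that limit points of the prices in Dantzig's generalized programming [2] solve the dual. Our concern is whether prices stay bounded.

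(2) Error bounds are known for discretized and sampled programs [1], [11], [15]. In our terms, those of [11] confine the dual variables to a compact set, and those of [1] involve a bound on basic dual solutions or reduced costs.

(3) Multipliers can be controlled without a Slater point by coordinating two small parameters. Examples are Sumin's dual regularization [16] and the analysis of interior point methods by Haeser, Hinder and Ye [7]. A constraint tolerance is also a dual regularization, and the sufficiency of condition (N) below is an instance of the familiar rule that the error should be small compared with the regularization parameter.

We show that this rule is necessary for the class of Lipschitz problems but not for the class of convex problems. The exact condition in the convex case is one of visibility, akin to the definition of a dense forest [14]. To our knowledge, these characterizations and the resulting thresholds are new.

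## Summary of Results

Section I defines the approximations and gives an upper and a lower estimate for their dual variables.

Section II.A proves a general equivalence that contains Theorems 2, 3 and 3A of [9]. Section II.B contains the main result, Theorem 2, which gives the exact replacement for the hypothesis $x^1=x^*$ in the Lipschitz and convex classes.

Section III applies it to convex problems on a convex body in $R^n$, $n\ge2$. The smallest workable order of tolerance is:

- $k^{-1/n}$ for the best fixed sequence of points;
- $(k^{-1}\log\log k)^{1/n}$ for uniform random points and a fixed optimal point;
- $(k^{-1}\log k)^{1/n}$ for uniform random points and all problems simultaneously.

That section ends with the negative result for unattained infima. Section IV notes some limitations and disproves a conjecture from [9].

## I. Preliminaries

### A. The problem and notation

Let $C\subseteq R^n$, $f:C\to R$ and $g:C\to R^m$, and let $e$ be a column of $m$ ones. For $\theta\ge0$ put
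$$v(\theta)=\inf\{f(x):x\in C,\ g(x)\le\theta e\}.$$
Problem P is the case $\theta=0$. We assume throughout that $v(0)$ is finite and that a feasible point $a$ is given. Norms and distances are Euclidean.

For a row vector $\pi\ge0$ let $D(\pi)=\inf_{x\in C}[f(x)+\pi g(x)]$, so that $D(\pi)\le v(0)$. We call $\pi$ a *multiplier* if $D(\pi)=v(0)$, and say that P has *no gap* if $\sup_{\pi\ge0}D(\pi)=v(0)$. P is *stable* if, for some $M$, we have $v(\theta)\ge v(0)-M\theta$ for all $\theta\ge0$. A multiplier $\pi$ gives stability with $M=\pi e$.

### B. The linear approximations

A *scheme* consists of points $x^1=a,x^2,\dots$ of $C$ and tolerances $\theta_k\ge0$ tending to zero. Write $X_k=\{x^1,\dots,x^k\}$. Following [9], let $P^k(\theta)$ be the linear program
$$v^k(\theta)=\min\Big\{\sum_{j\le k}w_jf(x^j):\ \sum_{j\le k}w_jg(x^j)\le\theta e,\ \sum_{j\le k}w_j=1,\ w\ge0\Big\}.$$
It is feasible because $a\in X_k$. By LP duality,
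$$v^k(\theta)\ \ge\ \min_{x\in X_k}[f(x)+\pi g(x)]-\theta\pi e\qquad\text{for all }\pi\ge0,\tag{1}$$
with equality precisely for the optimal dual vectors.

We denote by $\pi^k$ an optimal dual vector of $P^k(\theta_k)$. If $\theta_k>0$, any choice is allowed. If $\theta_k=0$, we choose one with least $\pi e$, which is the choice used in the proofs of [9]. In that case
$$v^k(\theta)=v^k(0)-\theta\pi^ke\qquad\text{for small }\theta>0.\tag{2}$$
Indeed, by parametric linear programming some dual vector optimal at $0$ remains optimal for small $\theta$, and (1) shows that its sum is least.

**Lemma 1:** If $0\le\theta<\theta_k$, then $(\theta_k-\theta)\pi^ke\le v^k(\theta)-v^k(\theta_k)$.

**Proof:** For $\pi=\pi^k$, relation (1) holds at $\theta$ and is an equality at $\theta_k$. Subtract. ///

**Lemma 2:** Let $m=1$, $f\ge0$ and $g\ge0$. Let $F,G>0$ with $\theta_k\le G/2$, and suppose that each $x\in X_k$ satisfies $f(x)\ge F$ or $g(x)\ge G$. Then every optimal dual variable $\pi$ of $P^k(\theta_k)$ satisfies
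$$\pi g(p)\ge F/2-f(p)\qquad\text{for all }p\in X_k.$$

**Proof:** A feasible $w$ puts weight at most $1/2$ on the points where $g\ge G$. Hence $v^k(\theta_k)\ge F/2$. Equality in (1) gives $f(p)+\pi g(p)\ge v^k(\theta_k)$. ///

## II. Boundedness of the Dual Variables

### A. General problems

The test to be studied is

**(T)** the $\pi^k$ are bounded, and $\liminf v^k(\theta_k)\ge v(0)$.

By (1), $\liminf v^k(\theta_k)\ge D(\pi)$ for every $\pi\ge0$. Thus **when P has no gap, (T) is simply boundedness of the $\pi^k$.** Consider the assumptions

**(A1)** $\inf_j[f(x^j)+\pi g(x^j)]=D(\pi)$ for every $\pi\ge0$;

**(A2)** for some $K$, $\ v^k(\theta_k/2)\le v(0)+K\theta_k$ for all large $k$.

The next proof adapts the argument of [9].

**Theorem 1:** Assume (A1) and (A2).

(a) P has a multiplier if and only if (T) holds. Every cluster point of the $\pi^k$ is then a multiplier.

(b) Suppose also that, for each $k$, $v^k\ge v$ on an interval $[\theta_k,\theta_k+\varepsilon_k]$ with $\varepsilon_k>0$. Then P has a multiplier if and only if it is stable.

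**Proof:** Assume (T), and let $\hat\pi$ be a cluster point. For $k\ge j$ we have $f(x^j)+\pi^kg(x^j)\ge v^k(\theta_k)$. Hence $f(x^j)+\hat\pi g(x^j)\ge v(0)$ for all $j$, and $\hat\pi$ is a multiplier by (A1).

Now suppose either that P has a multiplier, or that P is stable and satisfies the hypothesis of (b). In both cases there is an $M$, independent of $k$, such that
$$v^k(\theta)\ge v(0)-M\theta\tag{3}$$
at $\theta_k$ and on an interval to its right. For a multiplier $\pi$, this follows from (1) with $M=\pi e$.

Inequality (3) gives the second half of (T). For the first half, let $k$ be large. If $\theta_k>0$, then Lemma 1, (A2) and (3) give $\pi^ke\le2(K+M)$. If $\theta_k=0$, then $v^k(0)\le v(0)$ by (A2), so (2) and (3) give $\pi^ke\le M$. Thus (T) holds, and both assertions follow. ///

**Remark 1:** Magnanti's Theorems 2 and 3 are the case $a=x^*$, $\theta_k=0$, in which (A2) is trivial. His regularity condition (R2) implies (A1). His condition (R1), that $v^k\ge v$ on an interval starting at $0$, supplies both the hypothesis of (b) and the second half of (T).

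**Remark 2:** Every problem has some scheme satisfying (A1) and (A2). Take points whose images are dense in $(f,g)(C)\subseteq R^{m+1}$, interlace them with a feasible minimizing sequence, and put
$$\theta_k=\min\{f(x):x\in X_k,\ g(x)\le0\}-v(0).$$
If $C$, $f$ and $g$ are convex, then $v^k\ge v$ by Jensen's inequality. Part (b) therefore yields the classical stability theorem without attainment, quoted without proof as Theorem 3A in [9]. This scheme, however, depends on the problem.

### B. The exact conditions

In this section $C$ is convex of dimension at least two, and we fix a scheme whose points are dense in $C$. A problem is called *Lipschitz* if $f$ and the $g_i$ are locally Lipschitz on $R^n$. It is called *convex* if they are finite convex functions on $R^n$. Convex problems are Lipschitz, and (A1) holds for both by continuity.

Fix $x^*\in C$ with $x^*\ne a$. Let $\mathcal L(x^*)$ and $\mathcal C(x^*)$ be the classes of Lipschitz and of convex problems on $C$, with any finite number of constraints, for which $a$ is feasible and $x^*$ is optimal. The scheme is *valid* for a class if, for every problem in it and every allowed choice of the $\pi^k$, (T) is equivalent to the existence of a multiplier.

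Let $S$ be the segment $[x^*,a]$ and let $d_k=\operatorname{dist}(x^*,X_k)$. The two conditions are as follows.

**(N)** For every $c>0$, $\ d_k\le c\theta_k$ for all large $k$.

**(V)** For every $c>0$ there is a $K$ such that, for all large $k$, some $x\in X_k$ satisfies
$$\operatorname{dist}(x,S)\le c\theta_k\quad\text{and}\quad\|x-x^*\|\le K\theta_k.$$

To picture (V), surround each point of $X_k$ by a ball of radius $c\theta_k$. An observer at $x^*$ who looks toward $a$ should then see only a distance $O(\theta_k)$.

Condition (N) implies (V), which implies $d_k=O(\theta_k)$. The last property alone is not enough. For instance, (V) fails whenever the $\theta_j$ are positive and nonincreasing and $\operatorname{dist}(x^j,S)\ge\theta_j$ for all $j\ge2$.

**Theorem 2:** Under the assumptions of this section:

(a) The scheme is valid for $\mathcal L(x^*)$ if and only if (N) holds. Under (N), for each problem in $\mathcal L(x^*)$ that has a multiplier, $\pi^ke$ converges to the least value of $\pi e$ over all multipliers.

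(b) The scheme is valid for $\mathcal C(x^*)$ if and only if (V) holds.

If either condition fails, the corresponding class contains a problem with one constraint and multiplier $0$ for which every sequence of optimal dual variables is unbounded.

**Proof:** (Sufficiency) Let $L>0$ be a Lipschitz constant for $f$ and the $g_i$ on a ball about $x^*$. All points used below lie in this ball when $k$ is large.

Assume (N) and let $0<\varepsilon<1$. For large $k$, a point $x\in X_k$ nearest to $x^*$ has $g(x)\le\varepsilon\theta_ke$ and $f(x)\le v(0)+\varepsilon\theta_k$. Thus
$$v^k(\varepsilon\theta_k)\le v(0)+\varepsilon\theta_k.$$
Taking $\varepsilon=1/2$ gives (A2), so Theorem 1 applies.

Suppose multipliers exist. They form a closed set, so $\pi e$ has a least value $M$ on it. Lemma 1 and (3) give $(1-\varepsilon)\pi^ke\le M+\varepsilon$ for large $k$ with $\theta_k>0$. For large $k$ with $\theta_k=0$ we already know that $\pi^ke\le M$. Hence $\limsup\pi^ke\le M$. Since cluster points are multipliers, $\pi^ke\to M$.

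Next assume (V) and let the problem be convex. Then all of $S$ is feasible. With $c=1/(2L)$, the point supplied by (V) has $g(x)\le\theta_ke/2$ and $f(x)\le v(0)+LK\theta_k$. Again (A2) holds.

(Necessity) Translate so that $x^*=0$. Each example below has $m=1$, $f,g\ge0$ and $f(0)=g(0)=g(a)=0$. Consequently $a$ is feasible, $x^*$ is optimal, and $0$ is a multiplier.

Suppose (N) fails, so that $d_k>c\theta_k$ for some $c>0$ and infinitely many $k$. Take
$$f(x)=\|x\|,\qquad g(x)=\frac2c\min(\|x\|,\|x-a\|).$$
For these $k$, Lemma 2 applies with $F=\|a\|/2$ and $G=2d_k/c$. Taking $p\in X_k$ nearest to $0$ gives
$$\frac{2d_k}{c}\,\pi^k\ge\frac{\|a\|}4-d_k.$$
Since $d_k\to0$, the $\pi^k$ are unbounded.

Now suppose (V) fails. Then there are $c>0$, an infinite index set $J$, and positive numbers $K_k\to\infty$ ($k\in J$) such that
$$k\in J,\quad x\in X_k,\quad\operatorname{dist}(x,S)\le c\theta_k\quad\Longrightarrow\quad\|x\|>K_k\theta_k.\tag{4}$$
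In particular $d_k>0$ on $J$. After passing to an infinite subset of $J$, one of two cases occurs.

*Case 1: $d_k\le A\theta_k$ on $J$ for some constant $A$.* Take $f(x)=\|x\|$ and $g(x)=(2/c)\operatorname{dist}(x,S)$. By (4), Lemma 2 applies with $F=K_k\theta_k$ and $G=2\theta_k$. A point $p\in X_k$ nearest to $0$ gives
$$(2A/c)\,\pi^k\ge K_k/2-A\to\infty.$$

*Case 2: $\theta_k/d_k\to0$ on $J$.* We construct $f=\sum f_i$ and $g=\sum g_i$, where the $i$th pair forces a large dual variable at an index $k_i$.

Write $u(y)=y/\|y\|$, and let $\Gamma_y=\{ty:t\ge0\}$. Since $C$ has dimension at least two, there is a point $b\in C\setminus\Gamma_a$. Put
$$\alpha=\tfrac13\operatorname{dist}(u(b),\Gamma_a)\in(0,\tfrac13].$$

At stage $i$ we are given $\lambda_i,\delta_i>0$ such that all earlier functions vanish for $\|y\|<\delta_i$. We begin with $\lambda_1=\delta_1=1$. The open set
$$\{y:\ 0<\|y\|<\delta_i,\ \operatorname{dist}(u(y),\Gamma_a)>2\alpha\}$$
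contains the points $tb\in C$ for small $t>0$. By density it contains a point $q$ of the scheme. Choose $k=k_i\in J$, larger than the earlier indices, with
$$q\in X_k,\qquad\theta_k\le\frac{\lambda_i\alpha d_k}{32\,i}.$$
Set
$$\beta=\alpha d_k/2,\qquad F_i=\lambda_i\beta/8,\qquad G_i=F_i/i.$$
Then $\theta_k\le G_i/2$.

We next find a point of $X_k$ that is not hidden from the origin by much nearer points. The device is a perturbed minimization in the spirit of Ekeland [3]. Let $p=p_i$ minimize
$$\|u(y)-u(q)\|-\frac{\beta}{\|y\|}\qquad\text{over }y\in X_k,\ \|y\|\le\|q\|.$$
Comparison with $y=q$ gives $\|u(p)-u(q)\|\le\beta/d_k=\alpha/2$. Hence $\operatorname{dist}(u(p),\Gamma_a)\ge\alpha$. We claim that every $y\in X_k$ satisfies
$$\operatorname{dist}(y,\Gamma_p)\ge\beta/4\qquad\text{or}\qquad\operatorname{dist}(y,S)\ge\alpha\|p\|/4.\tag{5}$$

First let $\|y\|\le\|p\|/2$. The choice of $p$ and the triangle inequality give
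$$\|u(y)-u(p)\|\ge\frac\beta{\|y\|}-\frac\beta{\|p\|}\ge\frac\beta{2\|y\|}.$$
For any $t\ge0$ we have $\big|\|y\|-t\big|\le\|y-tu(p)\|$. Therefore
$$\beta/2\le\big\|y-\|y\|u(p)\big\|\le2\|y-tu(p)\|,$$
which is the first alternative in (5).

Next let $\|y\|>\|p\|/2$, and suppose the first alternative fails. Then $\|y-tu(p)\|<\beta/4$ for some $t\ge0$, and necessarily $t>\|p\|/2-\beta/4$. Since $S\subseteq\Gamma_a$ and $\beta\le\alpha\|p\|/2$,
$$\operatorname{dist}(y,S)\ge\alpha t-\beta/4\ge\alpha\|p\|/2-\beta/2\ge\alpha\|p\|/4.$$
This proves (5).

With $t^+=\max(t,0)$, define
$$f_i(y)=\lambda_i\Big(\operatorname{dist}(y,\Gamma_p)-\frac\beta8\Big)^+,\qquad g_i(y)=\frac{8G_i}{\alpha\|p\|}\Big(\operatorname{dist}(y,S)-\frac{\alpha\|p\|}8\Big)^+.$$
Both functions are convex and nonnegative and vanish near $0$, and $g_i$ vanishes on $S$. Both are $\lambda_i$-Lipschitz, because
$$\frac{8G_i}{\alpha\|p\|}=\frac{\lambda_id_k}{2i\|p\|}\le\lambda_i.$$
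By (5), each $y\in X_k$ has $f_i(y)\ge F_i$ or $g_i(y)\ge G_i$. Also $f_i(p)=0$ and $g_i(p)\le8G_i/\alpha$.

To finish the stage, choose $\delta_{i+1}\le\delta_i$ so that $f_i$ and $g_i$ vanish for $\|y\|<\delta_{i+1}$, and put
$$\lambda_{i+1}=\tfrac12\min(\lambda_i,\ G_i/\|p_i\|).$$

Since $\sum\lambda_i\le2$, the sums $f=\sum f_i$ and $g=\sum g_i$ are finite and convex on $R^n$. At $p_i$ the terms with index below $i$ vanish, because $\|p_i\|<\delta_i$. The terms with index above $i$ contribute at most $\|p_i\|\sum_{l>i}\lambda_l\le G_i$ to either sum. Hence
$$f(p_i)\le G_i,\qquad g(p_i)\le(1+8/\alpha)G_i.$$
As $f\ge f_i$ and $g\ge g_i$, Lemma 2 applies at $k_i$ with $F_i$ and $G_i$. It yields
$$\pi^{k_i}\ge\frac{i/2-1}{1+8/\alpha}\to\infty.\qquad///$$

**Corollary 2.1:** If all $\theta_k=0$, the scheme is valid for $\mathcal C(x^*)$, or for $\mathcal L(x^*)$, if and only if $x^*$ is one of the $x^j$.

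**Proof:** With zero tolerances, (N) and (V) both say that $x^*\in X_k$ for large $k$. ///

Thus the optimal point cannot be dispensed with in the unrelaxed approximations of [9]. The next section shows how little relaxation is needed to remove it.

## III. Choice of Points and Tolerances

In parts A and B, $C\subseteq R^n$ is compact and convex with nonempty interior, $n\ge2$, and the tolerances are positive and tend to zero. Every Lipschitz problem then attains its minimum. Every convex problem has no gap, by the minimax theorem.

A scheme with dense points is called *universal* if it is valid for all convex problems on $C$ with $a$ feasible. Under a universal scheme, existence of a multiplier, stability, and boundedness of the $\pi^k$ are equivalent for each of these problems. Condition (A2) is trivial when $a$ is optimal. So by Theorem 2, a scheme is universal exactly when (V) holds at every $x^*\ne a$.

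### A. Deterministic points

**Theorem 3:** Given the tolerances, let $\Lambda=\liminf k\theta_k^n$.

(a) Some dense sequence makes the scheme universal if and only if $\Lambda>0$. If $\Lambda=0$, every sequence violates (V) at almost every $x^*\in C$.

(b) Some dense sequence makes the scheme valid for all Lipschitz problems with $a$ feasible if and only if $\Lambda=\infty$.

**Proof:** (Necessity) Let $\omega$ be the volume of the unit ball. The points within $K\theta_k$ of $X_k$ occupy volume at most $\omega K^nk\theta_k^n$. Hence the set of $x^*$ with $d_k\le K\theta_k$ for all large $k$ has volume at most $\omega K^n\Lambda$.

If $\Lambda=0$, taking the union over integers $K$ shows that (V) holds only on a null set. If $\Lambda<\infty$, letting $K\to0$ shows the same for (N).

(Sufficiency) For $h=1,\frac12,\frac14,\dots$, take the points of the grid $a+h\mathbb Z^n$ within $\sqrt n\,h$ of $C$, and let $Z_h$ consist of their projections onto $C$. List $a$, and then $Z_1,Z_{1/2},\dots$ in turn. Since $Z_h$ has $O(h^{-n})$ points, for large $k$ the set $X_k$ contains some $Z_{h_k}$ with $h_k=O(k^{-1/n})$. Projection is nonexpansive, so
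$$\operatorname{dist}(y,X_k)\le\operatorname{dist}(y,a+h_k\mathbb Z^n)\qquad\text{for }y\in C.\tag{6}$$
This proves density. It also proves (N) at every point when $\Lambda=\infty$.

Now let $\Lambda>0$, so that $h_k\le B\theta_k$ for some $B$ and all large $k$. Fix $x^*\ne a$ and $c>0$. Put $\ell=\|x^*-a\|$ and $z=(x^*-a)/\ell$.

We use the classical recurrence of a line on the torus. The image of $\{tz:t\in R\}$ in $R^n/\mathbb Z^n$ is totally bounded. Hence there are $t_1,\dots,t_r$ such that, for every real $t$, some $(t-t_i)z$ is within $c/B$ of $\mathbb Z^n$.

Let $\tau=\max|t_i|$ and apply this with $t=\ell/h_k-\tau$. For large $k$ the point $y=a+h_k(t-t_i)z$ lies on $S$. It is within $2\tau h_k$ of $x^*$ and within $c\theta_k$ of the grid. By (6), condition (V) holds with $K=c+2\tau B$. ///

When $0<\Lambda<\infty$, this sequence satisfies (V) at every $x^*\neq a$ and (N) almost nowhere. The two parts of Theorem 2 therefore describe different families of schemes.

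### B. Random points

The logarithmic factors below come from two known phenomena: the iterated logarithm law for sample minima (Robbins and Siegmund [12]) and the size of the largest hole in a sample (Janson [8]). We prove the forms that we need.

**Theorem 4:** Let $x^2,x^3,\dots$ be independent and uniform on $C$, and let the tolerances be deterministic and nonincreasing.

(a) Fix $x^*\ne a$. The scheme is valid for $\mathcal C(x^*)$ with probability one if
$$\sum_i\exp(-K\,2^i\theta_{2^i}^n)<\infty\quad\text{for some }K>0,\tag{7}$$
and with probability zero otherwise.

(b) The scheme is universal with probability one if $\liminf k\theta_k^n/\log k>0$, and with probability zero otherwise.

**Proof:** The points are almost surely dense, so it suffices to examine (V). Let $\Delta$ be the diameter of $C$. For $y\in C$, $r>0$ and a positive integer $N$, put
$$W(y,r,N)=\{x\in C:\ \operatorname{dist}(x,[y,a])\le r,\ \|x-y\|\le2Nr\}.$$
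A ball of radius $r\le\Delta$ about $y'\in C$ contains $y'+(r/\Delta)(C-y')$, so it has probability at least $(r/\Delta)^n$. Placing $N$ such balls along $[y,a]$ at spacing $2r$, starting at $y$, gives
$$\Pr\{X_k\cap W(y,r,N)=\emptyset\}\le\exp\big(-(k-1)N(r/\Delta)^n\big)\quad\text{if }2Nr\le\|y-a\|.\tag{8}$$

(a) Assume (7), fix $c>0$, and put $r_i=c\theta_{2^{i+1}}$. For $N$ large enough, the bounds (8) with $k=2^i$ and $r=r_i$ are summable. By the Borel–Cantelli lemma, almost surely $X_{2^i}$ meets $W(x^*,r_i,N)$ for all large $i$. By monotonicity, such a point meets the requirement in (V), with $K=2Nc$, for all $2^i\le k\le2^{i+1}$. Taking $c=1,\frac12,\frac13,\dots$ proves (V).

Conversely, suppose (V) has positive probability. Then for some integer $K$, with positive probability $d_k\le K\theta_k$ for all large $k$.

The distribution function $H$ of $\|x^2-x^*\|$ is continuous and satisfies $H(r)\le Ar^n$ for a constant $A$. The variables
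$$\xi_l=-\log\big(1-H(\|x^{l+1}-x^*\|)\big)$$
are independent and exponential with mean one. Since $a\ne x^*$, with positive probability
$$\min_{l\le2^i}\xi_l\le2AK^n\theta_{2^i}^n\qquad\text{for all large }i.$$
The lemma in the Appendix now gives (7).

(b) Suppose the lower limit is positive. Fix $c>0$, put $r=c\theta_k/2$, and take a deterministic $r$-net of $C$ with $O(r^{-n})=O(k)$ points. For a large constant $N$, the bound (8) is eventually at most $k^{-3}$. Hence, almost surely, for all large $k$ the set $X_k$ meets $W(y,r,N)$ for every net point $y$. Net points with $\|y-a\|<2Nr$ need no estimate, because then $a\in W(y,r,N)$.

Given any $x^*$, choose a net point $y$ within $r$ of it. Points of $W(y,r,N)$ are within $2r$ of $S$ and within $(2N+1)r$ of $x^*$. Letting $c$ run through $1,\frac12,\frac13,\dots$ proves (V) at all $x^*$ simultaneously.

Suppose instead that $k\theta_k^n/\log k\to0$ along an infinite set $J$. Let $r_k$ be the radius of a ball whose volume is the fraction $\rho_k=(\log k)/(2k)$ of the volume of $C$. Then $r_k/\theta_k\to\infty$ on $J$.

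Fix an open ball $U\subseteq C$. For large $k$ it contains at least a constant times $k/\log k$ disjoint open balls of radius $r_k$ that avoid $a$. Each misses $X_k$ with probability $(1-\rho_k)^{k-1}\ge k^{-2/3}$. These events are pairwise negatively correlated, since $1-2\rho_k\le(1-\rho_k)^2$. The number of empty balls thus has mean tending to infinity and variance at most its mean.

By Chebyshev's inequality, with probability tending to one $U$ contains a point at distance at least $r_k$ from $X_k$. This therefore happens almost surely for infinitely many $k\in J$, simultaneously for all $U$ with rational center and radius. It follows that, almost surely, each relatively open set
$$\{x\in C:\ \operatorname{dist}(x,X_k)>K\theta_k\text{ for some }k\ge K\},\qquad K=1,2,\dots,$$
is dense in $C$. By Baire's theorem these sets have a common point, and (V) fails there. ///

For example, $\theta_k=k^{-1/n}(\log\log k)^\gamma$, for large $k$, satisfies (7) exactly when $\gamma\ge1/n$.

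### C. Problems without an optimal point

By Remark 2, a suitable scheme exists even if the infimum is not attained. On an unbounded set it may be impossible to find one, even adaptively. By a *procedure* we mean a deterministic rule that at step $k$ evaluates $f$ at finitely many points of $C$, chosen in the light of earlier values, and reports a number $N_k\ge0$.

**Theorem 5:** Let $C=[0,1]\times[0,\infty)$ and $g(s,r)=s^2$. Consider the finite convex functions $f$ on $R^2$ for which P has finite value and no gap. No procedure has the property that, for every such $f$, the $N_k$ are bounded if and only if P has a multiplier.

**Proof:** Suppose such a procedure exists. Put $\phi_t(s,r)=2^{-t}(2-s+\exp(-r))$ for $t=1,2,\dots$. We choose numbers $r_t\ge t$ inductively. Once $r_t$ is chosen, let $\psi_t$ be obtained from $\phi_t$ by replacing $\exp(-r)$, for $r>r_t$, by its tangent line at $r_t$. Then $\psi_t$ is convex, $\psi_t\le\phi_t$, and $\psi_t\to-\infty$ as $r\to\infty$.

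Given $r_1,\dots,r_{t-1}$, consider the objective
$$f^t=\max(\psi_1,\dots,\psi_{t-1},\phi_t).$$
It has $v(\theta)=2^{-t}(2-\sqrt\theta)$ for $0\le\theta\le1$, so it is unstable and has no multiplier. It has no gap, since $D(\pi)\ge2^{1-t}-4^{-t}/(4\pi)$ for $\pi>0$. On $f^t$ the procedure must therefore report $N_{k_t}>t$ at some step $k_t$. Choose $r_t\ge t$ larger than the second coordinate of every point evaluated up to that step.

Let $f=\sup_t\psi_t$, which is finite and convex on $R^2$. At points of $C$ with $r\le r_t$ we have $\psi_l\le\phi_l\le\phi_t=\psi_t$ for $l\ge t$. Hence $f=f^t$ at these points. The procedure run on $f$ thus reports $N_{k_t}>t$ for every $t$.

However, $0\le f\le f^t$ on $C$ for all $t$. So the problem with objective $f$ has value $0$ and multiplier $0$, a contradiction. ///

## IV. Concluding Remarks

The necessity statements in Theorems 2 to 4 concern schemes chosen independently of $f$ and $g$. They do not restrict column generation, which selects points by examining the problem, and they do not address smaller classes such as smooth problems. When a gap is possible, (T) includes a condition on the LP values as well as boundedness. That condition is automatic in the setting of [9] and for convex problems on a compact set.

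Section IV of [9] conjectures that convexity of $v(\cdot)$ implies regularity. With $v$ a function of the scalar $\theta$, as defined there, this fails for two constraints. Take $C=[0,1]\cup\{2,3\}$, and let $(f,g_1,g_2)$ equal $(-x,x,x)$ on $[0,1]$, $(-1,1,-1)$ at $2$, and $(-1,-1,1)$ at $3$. Then $v(\theta)=\max(-\theta,-1)$ for $\theta\ge0$, which is convex. Any sequence satisfying (R2) is dense, so it contains both isolated points. Giving each of them weight $1/2$ yields $v^k(0)=-1<v(0)$ for large $k$, contrary to (R1).

## APPENDIX

The following is a coarse version of the test of Robbins and Siegmund [12]. It needs no monotonicity.

**Lemma:** Let $\xi_1,\xi_2,\dots$ be independent exponential variables with mean one, and let $t_i\ge0$. Suppose that, with positive probability, $\min_{l\le2^i}\xi_l\le t_i$ for all large $i$. Then $\sum_i\exp(-2^{i+1}t_i)<\infty$.

**Proof:** Choose $i_0\ge1$ so that the inequalities hold for all $i\ge i_0$ with probability $\delta>0$. The variables $2\min(\xi_{2l-1},\xi_{2l})$ are again independent and exponential with mean one. Hence
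$$\Pr\Big\{\min_{l\le2^{j-1}}\xi_l\le2t_j\text{ for all }j\ge i_0\Big\}=\delta.$$
For $i\ge i_0$ define the events
$$E_i=\Big\{\min_{l\le2^i}\xi_l>2t_i\Big\},\qquad B_i=\Big\{\min_{2^i<l\le2^i+2^{j-1}}\xi_l\le2t_j\text{ for all }j>i\Big\}.$$
The events $E_i$ and $B_i$ are independent, and $\Pr(B_i)\ge\delta$. For $j>i$ we have $2^i+2^{j-1}\le2^j$, so $B_i$ excludes $E_j$. The events $E_i\cap B_i$ are therefore disjoint, and $\delta\sum_{i\ge i_0}\Pr(E_i)\le1$. Finally, $\Pr(E_i)=\exp(-2^{i+1}t_i)$. ///

## REFERENCES

1. Y.-C. Chen and V. Mišić, "Column-Randomized Linear Programs: Performance Guarantees and Applications," arXiv:2007.10461 (2020).

2. G. Dantzig, *Linear Programming and Extensions*, Princeton University Press (1963).

3. I. Ekeland, "On the Variational Principle," J. Math. Anal. Appl., 47, 324–353 (1974).

4. F. Flores-Bazán and G. Mastroeni, "Strong Duality in Cone Constrained Nonconvex Optimization," SIAM J. Optim., 23, 153–169 (2013).

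5. D. Gale, "A Geometric Duality Theorem with Economic Applications," Review of Economic Studies, 34, 19–24 (1967).

6. A. Geoffrion, "Duality in Nonlinear Programming: A Simplified Applications-Oriented Development," SIAM Review, 13, 1–37 (1971).

7. G. Haeser, O. Hinder and Y. Ye, "On the Behavior of Lagrange Multipliers in Convex and Non-convex Infeasible Interior Point Methods," arXiv:1707.07327 (2017).

8. S. Janson, "Maximal Spacings in Several Dimensions," Ann. Probab., 15, 274–280 (1987).

9. T. Magnanti, "A Linear Approximation Approach to Duality in Nonlinear Programming," Working Paper OR 016-73, Operations Research Center, M.I.T. (1973).

10. T. Magnanti, J. Shapiro and M. Wagner, "Generalized Linear Programming Solves the Dual," Management Science, 22, 1195–1203 (1976).

11. P. Mohajerin Esfahani, T. Sutter and J. Lygeros, "Performance Bounds for the Scenario Approach and an Extension to a Class of Non-convex Programs," IEEE Trans. Automat. Control, 60, 46–58 (2015).

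12. H. Robbins and D. Siegmund, "On the Law of the Iterated Logarithm for Maxima and Minima," Proc. Sixth Berkeley Symposium on Mathematical Statistics and Probability, Vol. 3, 51–70 (1972).

13. R. T. Rockafellar, *Convex Analysis*, Princeton University Press (1970).

14. Y. Solomon and B. Weiss, "Dense Forests and Danzer Sets," arXiv:1406.3807 (2014).

15. G. Still, "Discretization in Semi-infinite Programming: The Rate of Convergence," Math. Programming, 91, 53–69 (2001).

16. M. Sumin, "Regularized Parametric Kuhn–Tucker Theorem in a Hilbert Space," Zh. Vychisl. Mat. Mat. Fiz., 51, 1594–1615 (2011).
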